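\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\spd}[1]{\mathbb P_{#1}}
\newcommand{\Sym}[1]{\mathfrak S_{#1}}
\newcommand{\Alt}[1]{\mathfrak A_{#1}}
\newcommand{\sh}{\mathbin{\#}}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fh}{\mathfrak h}
\newcommand{\uA}{\underline A}
\newcommand{\uR}{\underline R}
\newcommand{\gen}[1]{\langle #1\rangle}
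\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\GL}{GL}

\begin{document}

\title{An Abel--Ruffini theorem for constructible matrix geometric means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matrix means that can be constructed from weighted Karcher means by finitely many compositions and limit processes. They include the Ando--Li--Mathias, Bini--Meini--Poloni and P\'alfia means. Poloni showed that a symmetric mean of $n\geq5$ matrices cannot be composed from means of fewer matrices, provided that its symmetry has to follow formally from the symmetries of its parts. We remove this proviso for constructible means, when symmetry is required in every matrix size. With rational weights, the least $k$ such that a symmetric mean of $n$ matrices is a composition of constructible means of at most $k$ matrices is $3$ for $n=3,4$, and $n$ for $n\geq5$. The same holds with real weights if $n\neq5$. The result follows from a restriction on the isotropy group of any such composition.
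\end{abstract}

\section{Introduction}

\paragraph{Literature review}
Ando, Li and Mathias \cite{alm} listed ten properties to be required of a geometric mean of $n$ positive definite matrices, and obtained such a mean by a limit process that calls means of $n-1$ matrices. Bini, Meini and Poloni \cite{bmp} gave a faster process with the same recursive structure, and hence with a cost that is still factorial in $n$. The constructions of P\'alfia \cite{palfia} and Hansen \cite{hansen} are cheaper, but give up permutation invariance. The Karcher mean, or Riemannian centroid, has all ten properties, as Lawson and Lim \cite{ll} proved. It is a limit of compositions of two-variable means \cite{holbrook,lp}.

Poloni \cite{poloni} asked whether a symmetric mean can be a \emph{finite} composition of means of fewer matrices. He found one for $n=4$. For $n\geq5$ he gave a negative answer under a restriction on how symmetry is to be proved. The purpose of this paper is to remove that restriction.

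\paragraph{Notations}
We write $\spd m$ for the cone of positive definite $m\times m$ complex matrices, and $\Sym n$, $\Alt n$ for the symmetric and alternating groups. A tuple is \emph{scalar} if its entries coincide. A function of $n$ matrices is a family of maps $(\spd m)^n\to\spd m$, one for each $m\geq1$. In particular, two functions are equal if they agree \emph{in every size} $m$. If $\uR=(R_1,\dots,R_q)$ is a tuple of functions, $Q\circ\uR$ denotes $\uA\mapsto Q(R_1(\uA),\dots,R_q(\uA))$.

\paragraph{Constructible means}
Given positive weights $w_1,\dots,w_q$ with sum $1$, the \emph{weighted Karcher mean} $\Lambda(A_1,\dots,A_q)$ is the unique positive definite solution of
\begin{equation}\label{karcher}
 \sum_l w_l\log(\Lambda^{-1}A_l)=0.
\end{equation}
For $q=2$ it is $A\sh_tB=A(A^{-1}B)^t$ with $t=w_2$, and we put $\sh=\sh_{1/2}$. A \emph{limit process} is a tuple $S=(S_1,\dots,S_q)$ of functions of $q$ matrices whose iterates $S^j(\uA)$ converge to a scalar tuple for every $\uA$. The common limit is denoted by $S^\infty(\uA)$, and the entries of $S^j$ by $S^j_l$.

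Fix a subfield $\F$ of $\mathbb R$. The class $\cC$ of \emph{constructible} means is the smallest class that
\begin{itemize}
 \item contains the projections $\uA\mapsto A_i$ and the Karcher means with weights in $\F$;
 \item is closed under composition;
 \item contains $S^\infty$ whenever it contains the entries of the limit process $S$.
\end{itemize}
Already for $\F=\mathbb Q$ it contains the means of \cite{alm,bmp,palfia}. For $k\geq2$, let $\cC_k$ consist of the projections and of the finite compositions of members of $\cC$ having at most $k$ arguments each. Arguments may be repeated or omitted. A building block may use limit processes of any length internally: only its number of arguments is bounded.

\paragraph{Composite means}
If $G_3$ is a symmetric mean of three matrices, then Poloni's mean
\begin{equation}\label{four}
 G_3\bigl((A\sh B)\sh(C\sh D),\ (A\sh C)\sh(B\sh D),\ (A\sh D)\sh(B\sh C)\bigr)
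\end{equation}
is symmetric. Poloni calls a symmetry \emph{reductive} if it can be deduced formally from symmetries of the building blocks. For $n\geq5$ he proves that the reductive symmetries of a composition can include $\Alt n$ only if those of one of its parts include a copy of $\Alt n$. This says nothing about symmetries that come from other identities, and such symmetries exist. For example, let $M=A\sh B$ and $M'=M\sh B$. The expression $(A\sh M')\sh(M\sh M')$ equals $A\sh B$, although it contains $A$ four times and $B$ five times.

Our result covers all symmetries, whatever their origin. Let $\Gamma(T)\leq\Sym n$ be the group of the permutations that leave $T$ unchanged and fix every argument on which $T$ does not depend.

\begin{theorem}\label{main}
If $T\in\cC_k$, then $\Gamma(T)$ has a subnormal series each of whose factors embeds in $\GL_{k-1}(\F)$.
\end{theorem}

The mean \eqref{four} corresponds to the two-dimensional representation of $\Sym4$. In Section~\ref{s:cost} we deduce that a symmetric mean of $n\geq5$ matrices never lies in $\cC_{n-1}$, assuming $\sqrt5\notin\F$ when $n=5$. We also show that, for fixed $k$, a symmetric iteration built from $\cC_k$ must carry at least $n!/c_k^{\,n-1}$ matrices.

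The proof attaches to $T$ a space $\cK(T)$ of power series, which depends only on the function and not on the formula. Positivity prevents cancellation, so this space can be read off from any formula for $T$. On suitable test modules it is stable under right multiplication by the ratios of the matrices that enter the last operation (Section~\ref{s:limits}). By symmetry, it is also stable under all their images by $\Gamma(T)$. A dimension count shows that all these ratios are functions of $k-1$ quantities (Section~\ref{s:compo}). This gives a representation of $\Gamma(T)$ of degree at most $k-1$, whose kernel fixes simpler means.

\section{Quasi-means and notation}

\paragraph{Quasi-means}
Let $\cM$ be the smallest class that contains the projections and the means $\sh_t$, $0<t<1$, and is closed under composition and pointwise limits of sequences. Every weighted Karcher mean is a pointwise limit of compositions of means $\sh_t$ \cite{holbrook,lp}, so $\cC\subseteq\cM$.

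The members of $\cM$ are quasi-means in the sense of \cite{poloni}. We use the following properties, all of which pass to compositions and limits. Each $Q\in\cM$ is monotone, respects direct sums, and satisfies $Q(A,\dots,A)=A$ and
\[
 Q(c_1A_1,\dots,c_nA_n)=c_1^{w_1}\cdots c_n^{w_n}\,Q(\uA)\qquad(c_i>0)
\]
for a probability vector $w=w(Q)$. We call the argument $i$ \emph{essential} if $w_i>0$. Otherwise $Q$ does not depend on $A_i$, by monotonicity, since any positive definite matrix lies between two positive multiples of any other.

A limit process $S$ with entries in $\cM$ is \emph{normalized} if every argument is essential for every $S_l$, and hence for $S^\infty$. We can always reduce to this case. Indeed, put $W_{li}=w_i(S_l)$ and $\pi=w(S^\infty)$. All the rows of $W^j$ tend to $\pi$, and $\pi W=\pi$. So the $S_l$ with $\pi_l>0$ depend only on the $A_i$ with $\pi_i>0$. We discard the other indices and replace $S$ by a high power. This does not change $S^\infty$, and the new entries are compositions of the old ones.

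\paragraph{Group theory notation}
We put $(\sigma Q)(\uA)=Q(A_{\sigma(1)},\dots,A_{\sigma(n)})$. For given $k$ and $\F$, a finite group is \emph{admissible} if it has a series as in Theorem~\ref{main}. Subgroups, extensions and finite direct products of admissible groups are admissible.

\paragraph{Power series}
Let $\cR=\C\langle\!\langle x_1,\dots,x_n\rangle\!\rangle$ be the ring of noncommutative formal power series, $\fm$ its maximal ideal, and $\cL\subset\fm$ the space of Lie series. The set $\exp\cL$ is a group. We denote by $*$ the conjugate-linear anti-automorphism fixing the $x_i$, and we put $A_i=e^{x_i}$. The group $\Sym n$ acts by permuting the $x_i$.

Closures refer to the $\fm$-adic topology. Since $\cR/\fm^c$ has finite dimension, a closed subspace is also closed under coefficientwise limits. A product of subspaces of $\cR$ means the closed span of the products, and $\gen Y$ is the closed unital algebra generated by $Y$.

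\begin{lemma}\label{series}
For each $Q\in\cM$ there is a unique series that gives the Taylor expansion of $Q(e^{X_1},\dots,e^{X_n})$ at $X=0$ in every size. It determines $Q$, and we denote it by $Q$ too. It satisfies $Q=Q^*\in\exp\cL$. Composition corresponds to the substitution $x_l\mapsto\log R_l$, and pointwise convergence implies coefficientwise convergence. If $Q\in\cC$, the coefficients lie in $\F$.
\end{lemma}

\begin{proof}
The coefficient of a word of length $d$ is the $(1,d+1)$ entry of the Taylor term of degree $d$, evaluated at suitable superdiagonal matrices of size $d+1$. This proves uniqueness.

Let $\mathbb D_m=\{Z:Z+Z^*>0\}$. We prove existence by induction on $\cM$, together with the fact that $Q$ extends to holomorphic maps $\mathbb D_m^n\to\mathbb D_m$. For $\sh_t$ the series is $A_1\exp(t\log(A_1^{-1}A_2))$, and the extension (compare \cite{drury}) is given by
\begin{equation}\label{integral}
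 A_1\sh_tA_2=\frac{\sin\pi t}{\pi}\int_0^\infty\lambda^{t-1}F_\lambda\,d\lambda,\qquad F_\lambda=(A_1^{-1}+\lambda A_2^{-1})^{-1}.
\end{equation}
Both properties pass to compositions. For limits, note that the Cayley transform maps $\mathbb D_m$ onto the open unit ball, and that all our maps send $(I,\dots,I)$ to $I$. By Montel's theorem, the maximum principle and the identity theorem, a sequence that converges on $(\spd m)^n$ converges locally uniformly to a holomorphic map $\mathbb D_m^n\to\mathbb D_m$. Hence the Taylor terms converge, and so do the coefficients. The series determines $Q$ by analytic continuation, and $Q^*=Q$ because $Q$ takes Hermitian values.

Equation \eqref{karcher} determines $\Lambda$ degree by degree over $\F$, and composition preserves coefficients in $\F$. Finally, $S^\infty$ is the only series $T$ with $T\circ S=T$ and $T(A,\dots,A)=A$, since any such series equals $T\circ S^j\to T(S^\infty,\dots,S^\infty)=S^\infty$. So if $S$ has coefficients in $\F$, then $S^\infty$ is fixed by $\operatorname{Aut}(\C/\F)$, whose fixed field is $\F$.
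\end{proof}

For a tuple $\uR$ in $\cM$, we write $V(\uR)$ for the image of $V$ under the corresponding substitution, and we put
\[
 Y(\uR)=\{\log(R_1^{-1}R_l):2\leq l\leq q\}\subset\cL,\qquad \cA(\uR)=\gen{Y(\uR)}.
\]
Thus $\cA(\uR)$ is the closed algebra generated by all the ratios $R_a^{-1}R_b$.

\paragraph{Modules and rank}
Let $\K=\C(\!(\tau)\!)$. By a \emph{module} we mean a space $E=\K^m$ on which the $x_i$ act by matrices over $\tau\C[[\tau]]$. Then all of $\cR$ acts, continuously for the $\tau$-adic topology. We make $E\otimes E'$ and $\Hom(E,E')$ into modules by the Lie algebra rules $x(v\otimes v')=xv\otimes v'+v\otimes xv'$ and $x\cdot h=xh-hx$, for $x=x_i$. These rules then hold for all $x\in\cL$.

A property holds for \emph{generic} modules of given dimensions if it holds wherever some nonzero commutative power series in the matrix entries does not vanish. Finitely many such conditions can be met simultaneously, even by matrices of the form $\tau X$ with $X$ complex.

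The \emph{inner rank} of a matrix over $\cR$ is the least $\rho$ for which it factors as $BC$ over $\cR$, where $C$ has $\rho$ rows. We use the following result of Klep, Vinnikov and Vol\v ci\v c \cite[Section 2.5, Theorem 3.8, and the remarks after Theorem 5.7]{kvv}.

\begin{theorem}[\cite{kvv}]\label{rankprinciple}
The ring $\cR$ embeds in a skew field $\mathcal D$ over which the rank of every matrix over $\cR$ is its inner rank. This number is also the maximum over $m$ of $1/m$ times the rank of its evaluation at $m\times m$ matrices with indeterminate entries.
\end{theorem}

Each $f\in\fm$ is uniquely of the form $\sum_if^{(i)}x_i$, and we put $\Jac(f)=(f^{(1)},\dots,f^{(n)})$. For $Y\subseteq\fm$, let $\rk Y\leq n$ be the dimension of the left $\mathcal D$-span of the rows $\Jac(y)$, $y\in Y$. Let $Y^\flat$ be the left ideal of all $f\in\fm$ whose row lies in this span.

For a module $H$, the map $\Jac(Y):H^n\to H^Y$ has rank at most $\rk Y\cdot\dim H$. We call $H$ \emph{$Y$-regular} if equality holds. An extension of regular modules is regular. By Theorem~\ref{rankprinciple}, generic modules of sufficiently divisible dimension are $Y$-regular. So is $\Hom(E,E')$ for a generic pair of them, as one sees by letting the $x_i$ act as zero on $E$.

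The next result is an analogue for Lie series of Jaikin-Zapirain's theorem on $L^2$-closures in free groups \cite{jz}. Its second step is a version of Newman's correspondence for cocommutative Hopf algebras \cite{newman}. We use two facts on unipotent algebraic groups over $\C$ \cite[4.10, 5.1]{borel}: their orbits in finite-dimensional representations are closed, and every closed subgroup is the stabilizer of a vector in such a representation.

\begin{theorem}\label{hull}
Let $Y\subseteq\cL$ have rank $\rho$. Then $\fh=Y^\flat\cap\cL$, which we call the \emph{hull} of $Y$, is a closed Lie subalgebra topologically generated by $\rho$ elements.
\end{theorem}

\begin{proof}
\emph{Step 1.} Call $(M,e)$ a test pair if $M=H\oplus\K e$ is a module, $H$ is a $Y$-regular submodule, $\fm e\subseteq H$ and $Ye=0$. With $h=(x_ie)_i$ we have $fe=\Jac(f)h$ for $f\in\fm$. Regularity implies that $\Jac(Y)$ and $\Jac(Y^\flat)$ have the same kernel in $H^n$, so $Y^\flat e=0$. Conversely, let $f\in\fm\setminus Y^\flat$. A module regular for both $Y$ and $Y\cup\{f\}$ admits an $h$ with $\Jac(Y)h=0\neq\Jac(f)h$. After scaling by a power of $\tau$, this gives a test pair with $fe\neq0$. Thus $Y^\flat$ is the common annihilator of the test vectors. In particular it is closed, and $\fh$ is a closed Lie subalgebra.

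Expand each coordinate of $fe$ as $\sum_d\varphi_d(f)\tau^d$, and let $\cO$ be the span of the functionals $\varphi_d$ over all test pairs. Their common kernel is $Y^\flat$. Hence $\cO$ is the space of all continuous functionals vanishing on $Y^\flat$.

We claim that $\cO$ is closed under the convolution product $\star$ dual to the coproduct $x_i\mapsto x_i\otimes1+1\otimes x_i$. Take test pairs $(M,e)$ and $(M',e')$, and replace $\tau$ by $\tau^s$ in the second one, which remains a test pair. As $s\to\infty$, the matrices of $H\otimes H'$ tend to those of a direct sum of copies of $H$. So $H\otimes H'$ is regular for large $s$. The submodule $H\otimes M'+M\otimes H'$ has a filtration with factors $H\otimes H'$, $H$, $H'$, and is regular too. Since $Y\subseteq\cL$, we have $Y(e\otimes e')=0$. Thus $(M\otimes M',e\otimes e')$ is a test pair, and
\[
 \sum_{d,d'}(\varphi_d\star\varphi'_{d'})(f)\,\tau^{d+sd'}=0\qquad(f\in Y^\flat).
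\]
This holds for all large $s$, so every coefficient vanishes, which proves the claim.

\emph{Step 2.} We show that $Y^\flat\subseteq\cR\fh+\fm^c$ for every $c$. The closed spaces $\fh_d=\cL\cap(Y^\flat+\fm^d)$ decrease to $\fh$. By linear compactness, $\fh_d\subseteq\fh+\fm^c$ for some $d\geq c$. Let $v$ and $v'$ be the classes of $1$ in $\cR/(\cR\fh+\fm^c)$ and in $\cR/(Y^\flat+\fm^d)$. The image $G_d$ of $\exp\cL$ in $\cR/\fm^d$ is a unipotent group acting on both spaces. The stabilizer of $v'$ is the image of $\exp\fh_d$, and it fixes $v$. Hence $gv'\mapsto gv$ is a morphism on the closed orbit $G_dv'$, and each coordinate of $gv$ is a polynomial in the coordinates of $gv'$.

The coordinates of $f\mapsto fv'$ belong to $\cO$, and so does the constant term of $f$. On $\exp\cL$, convolution is pointwise multiplication. So each coordinate of $f\mapsto fv$ agrees on $\exp\cL$ with a member of $\cO$. Since $\exp\cL$ spans a dense subspace, it belongs to $\cO$. Therefore $Y^\flat v=0$, as required.

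\emph{Step 3.} Take a finite subset of $Y^\flat$, enlarged so as to have rank $\rho$. Its Jacobian factors as $BC$, where $C$ has $\rho$ rows. These rows must span the same $\mathcal D$-space as those of $\Jac(Y)$. So the subset lies in the left ideal generated by $\rho$ elements of $Y^\flat$, namely the entries of $C(x_1,\dots,x_n)^{\mathsf T}$. It follows that $\dim Y^\flat/\fm Y^\flat\leq\rho$. By Step 2, this quotient is spanned by some $f_1,\dots,f_\rho\in\fh$. Iterating, we get $Y^\flat\subseteq\sum_a\cR f_a+\fm^c$ for every $c$.

Let $\fh'$ be the closed Lie algebra generated by the $f_a$, and suppose $z\in\fh\setminus\fh'$. Then $z\notin\fh'+\fm^d$ for some $d$. Choose a vector in a representation of $G_d$ whose stabilizer is the image of $\exp\fh'$. The ring $\cR$ acts on this representation, and a power of $\fm$ acts as zero. The vector is killed by the $f_a$, hence by $Y^\flat$, but not by $z$. This contradiction shows that $\fh=\fh'$.
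\end{proof}

We shall use the following formula, which is checked by induction on brackets. If $\delta:\cR\to\Hom(E,E')$ is a continuous derivation, then
\begin{equation}\label{fox}
 \delta(y)=\sum_iy^{(i)}\cdot\delta(x_i)\qquad(y\in\cL).
\end{equation}

\begin{corollary}\label{hullcor}
Two linearly independent Lie series have rank $2$. If $Y\subseteq\cL$ has hull $\fh$ and $H=\Hom(E,E')$ is $Y$-regular, then a continuous derivation $\delta:\gen\fh\to H$ that vanishes on $Y$ is zero.
\end{corollary}

\begin{proof}
A set of rank at most one lies in a line, by Theorem~\ref{hull}. For the second assertion, write the elements of $Y$ as Lie series in generators $f=(f_1,\dots,f_\rho)$ of $\fh$. Let $B$ be the Jacobian of these series, evaluated at $f$. Then $\Jac(Y)=B\Jac(f)$, so $B:H^\rho\to H^Y$ is injective by regularity. Formula \eqref{fox} gives $B\cdot\delta(f)=0$, and hence $\delta(f)=0$.
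\end{proof}

\section{Means obtained as map compositions}\label{s:compo}

\paragraph{Kraus spaces}
Let $\Delta_i:\cR\to\cR\mathbin{\hat\otimes}\cR$ be the continuous linear map with $\Delta_iA_j=\delta_{ij}\,1\otimes1$ and
\[
 \Delta_i(fg)=\Delta_i(f)(1\otimes g)+(f\otimes1)\Delta_i(g).
\]
For $Q\in\cM$, the \emph{Kraus space} $\cK_i(Q)$ is the smallest closed subspace $V$ with $\Delta_iQ\in\cR\mathbin{\hat\otimes}V$. We put $\cK(Q)=\sum_i\cK_i(Q)$. The constant term of $\Delta_iQ$ is $w_i(Q)$. So if $i$ is essential, $\cK_i(Q)$ contains a series with constant term $1$.

A tensor is \emph{positive} if its image in each $(\cR/\fm^c)^{\otimes2}$ has the form $\sum_\alpha K_\alpha^*\otimes K_\alpha$. This is positive semidefiniteness of a matrix, so it passes to limits. If $\Delta_iQ$ is positive, then the $K_\alpha$ in any such expression span the image of $\cK_i(Q)$ in $\cR/\fm^c$. Positivity of this kind is a known feature of matrix monotone functions \cite[Lemma 4.1]{ptd}.

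\begin{lemma}\label{kraus}
Let $Q$ and the entries of $\uR$ belong to $\cM$. Then
\begin{enumerate}
 \item $\cK_i(Q\circ\uR)=\sum_l\cK_i(R_l)\cdot\cK_l(Q)(\uR)$;
 \item $\cK_i(Q)\subseteq\cA(\uA)$ and $A_1^{-1}Q\in\cA(\uA)$;
 \item both Kraus spaces of $A_1\sh_tA_2$ equal $\gen y$, where $y=\log(A_1^{-1}A_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In \eqref{integral} we have
\[
 \Delta_1F_\lambda=(A_1^{-1}F_\lambda)^*\otimes A_1^{-1}F_\lambda,\qquad
 \Delta_2F_\lambda=\lambda\,(A_2^{-1}F_\lambda)^*\otimes A_2^{-1}F_\lambda.
\]
Here $A_2^{-1}F_\lambda=(e^y+\lambda)^{-1}$ and $A_1^{-1}F_\lambda=e^y(e^y+\lambda)^{-1}$. Expanding in powers of $(e^y-1)/(1+\lambda)$ shows that each family has closed span $\gen y$. The range of an integral of a continuous positive semidefinite function is the sum of the ranges of its values. This proves positivity for $\sh_t$, and item 3.

Suppose that, modulo $\fm^c$ in both factors, $\Delta_lQ=\sum_\beta K_{l\beta}^*\otimes K_{l\beta}$ and $\Delta_iR_l=\sum_\alpha P_{l\alpha}^*\otimes P_{l\alpha}$. The chain rule gives
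\[
 \Delta_i(Q\circ\uR)=\sum_{l,\alpha,\beta}\bigl(P_{l\alpha}K_{l\beta}(\uR)\bigr)^*\otimes P_{l\alpha}K_{l\beta}(\uR).
\]
So positivity holds throughout $\cM$, and item 1 follows. Item 2 holds for projections and for $\sh_t$, and it passes to limits. It passes to compositions by item 1, because $\cA(\uR)\subseteq\cA(\uA)$ when it holds for the $R_l$.
\end{proof}

By induction on the composition, every $T\in\cC_k$ therefore satisfies
\begin{equation}\label{product}
 \cK(T)\subseteq\cA_1\cA_2\cdots\cA_L
\end{equation}
for some closed unital algebras $\cA_1,\dots,\cA_L$, each generated by $k-1$ elements.

\paragraph{Test modules}
Fix $N\geq1$ and modules $E_0,\dots,E_N$ of dimension $m\geq2$.

\begin{lemma}\label{three}
Let $y_1,y_2,y_3\in\cL$, where both $\{y_1,y_2\}$ and $\{y_2,y_3\}$ are linearly independent pairs. For sufficiently divisible $m$ and generic $E_0,\dots,E_N$, the products $y_1^{a}y_2^{b}y_3^{c}$ span $\prod_j\End(E_j)$.
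\end{lemma}

\begin{proof}
We first show that a nonzero $y\in\cL$ has simple spectrum on a direct sum of generic modules of sufficiently divisible dimension. Let $y^\circ$ be its lowest homogeneous part, and let $p>\deg y^\circ$ be a prime. Generic $p\times p$ matrices generate a division algebra of degree $p$, by Amitsur's theorem \cite[Theorem 3.2.6]{rowen}. The value of $y^\circ$ in it is nonzero, because $p\times p$ matrices satisfy no identity of degree less than $2p$. It is not central, because $y^\circ$ is linear or has trace zero. So it has degree $p$ over the centre, and its eigenvalues are distinct and nonzero. The same is then true at some complex tuple $X$. Direct sums of tuples $c\tau X$, with suitably different scalars $c$, prove the assertion.

In particular, polynomials in $y_1$ give the projections onto the $E_j$, and it suffices to treat a single module. We must show that some minor of order $m^2$, formed from the products, is not identically zero.

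Take $E=E^1\oplus E^2\oplus E^3$ with generic summands. Then $y_1,y_2,y_3$ have simple spectrum, and each $\Hom(E^c,E^b)$ with $b\neq c$ is regular for both pairs. Let $p_\alpha,p'_\beta,p''_\gamma$ be their spectral projections over an algebraic closure of $\K$. Perturb each $x_i$ by $\varepsilon h_i$, where $\varepsilon$ is a new formal variable, and denote the coefficient of $\varepsilon$ by $\delta$.

Suppose that $p_\alpha$ belongs to $E^b$ and $p'_\beta$ to $E^c$, with $b\neq c$. By Corollary~\ref{hullcor}, regularity and \eqref{fox}, for any $z\in\Hom(E^c,E^b)$ we can choose $h$ with $\delta y_1=0$ and $\delta y_2=[y_2,z]$. Then $\delta(p_\alpha p'_\beta)=-p_\alpha zp'_\beta$. Thus $\delta(p_\alpha p'_\beta)$ is a nonzero linear function of $h$, and the same argument applies to $\delta(p'_\beta p''_\gamma)$. Choose a single $h$, with entries in $\tau\C$, at which none of these functions vanishes.

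Given $\alpha$ and $\gamma$, take $\beta$ in a summand containing neither. After the perturbation, $p_\alpha p'_\beta p''_\gamma$ is a nonzero operator with the range of $p_\alpha$ and the kernel of $p''_\gamma$. These $m^2$ operators are linearly independent, so the required minor exists.
\end{proof}

Put $H_a=\Hom(E_a,E_{a+1})$, $\Omega_0=\K$ and $\Omega_{a+1}=(H_a^n)^\vee\otimes\Omega_a$, where $\vee$ denotes the dual space. The \emph{test module} is
\[
 M=M_0\oplus\dots\oplus M_N,\qquad M_a=E_a\otimes\Omega_a.
\]
On $M_a$, the variable $x_i$ acts as $x_i\otimes1+\theta_i$. Here $\theta_i=0$ on $M_N$, and otherwise $\theta_i:M_a\to M_{a+1}$ is defined by
\[
 (1\otimes h\otimes\psi)\,\theta_i=\tau h_i\otimes\psi\qquad(h\in H_a^n,\ \psi\in\Omega_a^\vee).
\]
Let $M^{\geq a}=\bigoplus_{b\geq a}M_b$. The ring $\cR$ acts through the algebra $\cT$ of the maps that preserve this filtration and act on each layer $M^{\geq a}/M^{\geq a+1}$ through $\End(E_a)\otimes1$.

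For a subspace $X\subseteq M$, let $\gr_aX$ be the image of $X\cap M^{\geq a}$ in the layer $M_a$. For $V\subseteq\cR$, let $[V]$ be the $\K$-span of its image in $\cT$. Taking the closure of $V$ does not change $[V]$, so $[UV]=[U][V]$.

We now count dimensions, in the spirit of the rank method for noncommutative computation \cite{nisan}. Recall that finite-dimensional representations of the free $\K$-algebra on $r$ generators satisfy
\begin{equation}\label{euler}
 \dim\Ext^1(V,V')=(r-1)\dim V\dim V'+\dim\Hom_{\mathrm{mod}}(V,V').
\end{equation}

\begin{lemma}\label{upper}
Let $\cB_1,\dots,\cB_L$ be unital subalgebras of $\cT$, each generated by $r$ elements. Then
\[
 \dim\cB_1\cdots\cB_LM_0\leq
 \begin{cases}
  m\,\bigl((N+1)m\bigr)^L&\text{if }r=1,\\
  m\,(4r+2)^L\bigl((r-\tfrac12)m^2\bigr)^N&\text{if }r\geq2.
 \end{cases}
\]
\end{lemma}

\begin{proof}
Each element of $\cT$ satisfies a polynomial of degree $(N+1)m$, which settles $r=1$. Let $r\geq2$. The dimension to be bounded is largest on a nonempty Zariski open set of choices of the generators in $\cT$. We may therefore assume that each $\cB_l$ maps onto $\prod_a\End(E_a)$.

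Let $X$ be a subspace with $\gr_aX=E_a\otimes P_a$ for all $a$, and put $X'=\cB_lX$. Then $\gr_aX'=E_a\otimes P'_a$ for some $P'_a$. Let $s_a=\sum_{b\leq a}\dim P_b$, and define $s'_a$ similarly, with $s_{-1}=s'_{-1}=0$.

Fix $a$, and work modulo $M^{\geq a+1}$, over the free algebra on the generators of $\cB_l$. The $E_b$ are pairwise nonisomorphic and absolutely simple. The quotient $V=X'/\gr_aX'$ has dimension $ms'_{a-1}$ and has no composition factor $E_a$. Consider the exact sequence
\[
 \Hom_{\mathrm{mod}}(X',E_a)\to\Hom_{\mathrm{mod}}(\gr_aX',E_a)\to\Ext^1(V,E_a).
\]
The middle term has dimension $\dim P'_a$. The last one has dimension $(r-1)m^2s'_{a-1}$, by \eqref{euler}. An element of the first is determined by its restriction to $X$, which is a module map on $\gr_aX$. So the first term has dimension at most $\dim P_a+m^2s_{a-1}$. Therefore
\[
 s'_a\leq s_a+m^2s_{a-1}+\bigl((r-1)m^2+1\bigr)s'_{a-1}
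 \leq s_a+m^2s_{a-1}+(r-\tfrac34)m^2s'_{a-1}.
\]
Put $\mu=(r-\frac12)m^2$. If $s_a\leq C\mu^a$ for all $a$, then induction on $a$ gives $s'_a\leq(4r+2)C\mu^a$. We start from $X=M_0$ and $C=1$, and apply this $L$ times.
\end{proof}

\paragraph{A bound for compositions}
We say that $T\in\cM$ \emph{absorbs} a finite set $Y\subset\cL$ if, for every $N\geq1$, for all sufficiently divisible $m$ and for generic $E_0,\dots,E_N$,
\[
 [\cK(T)]\,[Y]\subseteq[\cK(T)].
\]
The required divisibility may depend on $N$. If $T$ absorbs finitely many sets, it absorbs their union.

\begin{theorem}\label{absorb}
If $T\in\cC_k$ absorbs $Y$, then $\rk Y\leq k-1$.
\end{theorem}

\begin{proof}
Put $r=k-1$, and suppose that $f=\{f_1,\dots,f_{r+1}\}\subseteq Y$ has rank $r+1$. With $L$ as in \eqref{product}, choose $N\geq L$ such that $r^N>(4r+2)^L(r-\frac12)^N$. Then choose $m>N+1$ and $E_0,\dots,E_N$ so that the absorption property holds, each $H_a$ is $f$-regular, and Lemma~\ref{three} applies to $(f_1,f_2,f_1)$.

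Let $X=[\gen f]M_0$. Its layers have the form $\gr_aX=E_a\otimes P_a$, with $\dim P_0=1$. The quotient $M^{\geq a}/M^{\geq a+2}$ is an extension of $M_a$ by $M_{a+1}$. Pull it back to $E_a\otimes P_a$ and push it out along $1\otimes\varphi$, for $\varphi\in\Omega_{a+1}^\vee=H_a^n\otimes\Omega_a^\vee$. Over the free algebra on $f_1,\dots,f_{r+1}$, this defines a linear map
\[
 \Omega_{a+1}^\vee\to\Ext^1(E_a\otimes P_a,E_{a+1}).
\]
By \eqref{fox}, it sends $h\otimes\psi$ to the class of the cocycle $\tau\Jac(f)h\otimes\psi|_{P_a}$. It is onto, since $\Jac(f):H_a^n\to H_a^{r+1}$ is onto by regularity. If $\varphi$ vanishes on $P_{a+1}$, then the image of $X\cap M^{\geq a}$ splits the extension. So the map factors through $P_{a+1}^\vee$, and \eqref{euler} gives $\dim P_{a+1}\geq rm^2\dim P_a$. Hence $\dim X\geq m(rm^2)^N$.

The space $\cK(T)$ contains an invertible series $K$, and absorption gives $KX\subseteq[\cK(T)]M_0$. By \eqref{product},
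\[
 m(rm^2)^N\leq\dim\,[\cA_1]\cdots[\cA_L]M_0.
\]
In view of the choice of $N$ and $m$, this contradicts Lemma~\ref{upper} in both of its cases.
\end{proof}

\section{Means obtained as limits}\label{s:limits}

\paragraph{The Karcher mean}
We now find sets that are absorbed. For the Karcher mean, the Kraus spaces are as large as Lemma~\ref{kraus} allows.

\begin{lemma}\label{full}
A weighted Karcher mean satisfies $\cK_i(\Lambda)=\cA(\uA)$ for all $i$. Consequently, $\Lambda\circ\uR$ absorbs $Y(\uR)$ for every tuple $\uR$ in $\cM$.
\end{lemma}

\begin{proof}
Put $y_l=\log(\Lambda^{-1}A_l)$ and $B_l=\Lambda\sh_tA_l=\Lambda e^{ty_l}$. By \eqref{karcher}, $\Lambda=\Lambda\circ\underline B$. Choose $K_l\in\cK_l(\Lambda)$ with constant term $1$. Lemma~\ref{kraus} gives
\[
 \cK_i(\Lambda)\supseteq\cK_i(B_l)\,K_l(\underline B)=\bigl(\cK_i(\Lambda)+\delta_{il}\C\bigr)\gen{y_l}\,K_l(\underline B).
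\]
As $t\to0$, the ratios of $\underline B$ tend to $1$ coefficientwise. Since $K_l\in\cA(\uA)$, so does $K_l(\underline B)$. Thus $\cK_i(\Lambda)$ contains $1$ and is stable under right multiplication by every $y_l$. Hence it contains $\cA(\uA)$. The rest follows from items 1 and 2 of Lemma~\ref{kraus}.
\end{proof}

\paragraph{Limit processes}
For a closed subspace $V\subseteq\cR$, put $Z(V)=\{y\in\cL:\gen y\subseteq V\}$.

\begin{lemma}\label{lines}
If $Q\in\cC$ and $i$ is essential, then $1\in\cK_i(Q)$ and $A_i^{-1}Q\in\gen{Z(\cK_i(Q))}$.
\end{lemma}

\begin{proof}
We use induction on $\cC$. The claim is clear for projections, and it holds for Karcher means by Lemma~\ref{full}.

If $i$ is essential for $Q\circ\uR$, then it is essential for some $R_l$ such that $l$ is essential for $Q$. The space $\cK_i(Q\circ\uR)$ contains the product $\cK_i(R_l)\cdot\cK_l(Q)(\uR)$, and hence both of its factors. It remains to write $A_i^{-1}Q(\uR)=(A_i^{-1}R_l)(R_l^{-1}Q(\uR))$.

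Finally, let $S$ be normalized. The claim holds for $S_1^j$ by the previous case, and
\[
 \cK_i(S^\infty)\supseteq\cK_i(S_1^j)\cdot\cK_1(S^\infty)(S^j).
\]
Take $K\in\cK_1(S^\infty)$ with constant term $1$. Then $K(S^j)\in\cK_i(S^\infty)$, and $K(S^j)\to1$ since the ratios of $S^j$ tend to $1$. Hence $1\in\cK_i(S^\infty)$ for every $i$. The inclusion now gives $\cK_i(S^\infty)\supseteq\cK_i(S^j_1)$. So $\gen{Z(\cK_i(S^\infty))}$ contains $A_i^{-1}S_1^j$ for all $j$, and also the limit $A_i^{-1}S^\infty$.
\end{proof}

In the next proof we use only a number of steps of the process that depends on $N$ and not on $m$. This matters, because we can impose only finitely many conditions on $m$.

\begin{theorem}\label{tail}
Let $S$ be a normalized limit process with entries in $\cC$, and let $\uR$ be a tuple in $\cC$. Then $S^\infty\circ\uR$ absorbs $Y(S^j\circ\uR)$ for all large $j$.
\end{theorem}

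\begin{proof}
Put $\uR^{(j)}=S^j\circ\uR$ and $\cA^{(j)}=\cA(\uR^{(j)})$. These algebras decrease, by Lemma~\ref{kraus}. For any $Y\subseteq\cL$ we have $\fm\cap\gen Y\subseteq Y^\flat$, since $Y^\flat$ is a closed left ideal. So the $\mathcal D$-spans of the rows of $\Jac(Y(\uR^{(j)}))$ decrease, and they are eventually constant. Since $S^\infty\circ\uR=S^\infty\circ\uR^{(j)}$, we may assume that they are constant from $j=0$ on, and prove that $Y(\uR)$ is absorbed. All the sets $Y(\uR^{(j)})$ now have the same rank $\rho$ and the same hull $\fh$.

For $j\geq1$ put $U_j=\cK_1(S^2_1)(\uR^{(2j-1)})$ and $Z_j=Z(U_j)$. By Lemmas \ref{kraus} and \ref{lines}, $\cK_1(S^2_1)$ contains $\cK_1(S_l)$ for every $l$. The same lemmas give $1\in U_j$ and
\[
 \cA^{(2j)}\subseteq\gen{Z_j}\subseteq\cA^{(2j-1)}.
\]
So $Z_j$ also has rank $\rho$ and hull $\fh$. Apply item 1 of Lemma~\ref{kraus} once to $S^\infty=S^\infty\circ S$, and then repeatedly to $S^\infty=S^\infty\circ S^2$. For every $l$ this gives
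\[
 U_1U_2\cdots U_{12N}\subseteq\cK_l(S^\infty)(\uR)\subseteq\gen\fh.
\]
Let $\cB=[\gen\fh]$. It suffices to prove that, for sufficiently divisible $m$ and generic $E_a$,
\begin{equation}\label{fill}
 [U_1]\cdots[U_{12N}]=\cB.
\end{equation}
Indeed, $[\cK(S^\infty\circ\uR)]=\sum_l[\cK(R_l)]\,\cB$ is then stable under right multiplication by $\cB$.

If $\rho\leq1$, then $\dim\fh=\rho$ and $U_1=\gen\fh$. Let $\rho\geq2$. Choose $y_j\in Z_j$ so that any two consecutive ones are linearly independent. We require that Lemma~\ref{three} hold for each triple $(y_{3s-2},y_{3s-1},y_{3s})$ with $s\leq4N$. We also require that $\Hom(E_a,E_b)$ be $Z_j$-regular for $a\neq b$ and $j\leq12N$.

Let $\cN$ be the kernel of the map $\cB\to\prod_a\End(E_a)$, which is onto. Then $\cN^{N+1}=0$. The spaces
\[
 V_s=[U_{3s-2}][U_{3s-1}][U_{3s}]\qquad(1\leq s\leq4N)
\]
contain $1$ and satisfy $V_s+\cN=\cB$.

\emph{Each $V_s$ generates $\cB$.} Suppose that it generates a proper subalgebra $\cB'$. Then $(\cB'\cap\cN)+\cN^2$ is an ideal of $\cB$. It is properly contained in $\cN$, since otherwise $\cB'\cap\cN$ would generate the nilpotent algebra $\cN$. Enlarge it to an ideal $\cN'$ that is maximal among those properly contained in $\cN$. Then $\cB/\cN'$ is the direct sum of the image of $\cB'$ and of the square-zero ideal $\cN/\cN'$. The projection onto $\cN/\cN'$ is a nonzero derivation vanishing on $\cB'$.

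The simple bimodule $\cN/\cN'$ is isomorphic to some $\Hom(E_a,E_b)$. To see that $a\neq b$, lift the identity of $\End(E_a)$ to an idempotent $e\in\cB$. We have $eM\subseteq M^{\geq a}$ and $eM^{\geq a+1}=0$, so $e\cN e=0$. We have thus obtained a nonzero continuous derivation $\gen\fh\to\Hom(E_a,E_b)$, with $a\neq b$, that vanishes on $Z_{3s}$. This contradicts Corollary~\ref{hullcor}.

\emph{The product of the $V_s$ is $\cB$.} The space $\mathcal I=V_1(V_2V_3\cap\cN)V_4+\cN^2$ is an ideal. Since $V_2\subseteq V_2V_3$ and $V_2+\cN=\cB$, we have $V_2V_3\subseteq V_2+\mathcal I$. Thus $V_2+\mathcal I$ contains $1$ and is stable under right multiplication by the generating space $V_3$. It is therefore all of $\cB$, and so $V_1V_2V_3V_4+\cN^2=\cB$.

In the same way, each $W_t=V_{4t-3}\cdots V_{4t}$ contains $1$ and satisfies $W_t+\cN^2=\cB$. The product $W_1\cdots W_N$ contains $W_1$. For $t\leq N$ it also contains $(W_1\cap\cN)\cdots(W_t\cap\cN)$, which spans $\cN^t$ modulo $\cN^{t+1}$. This proves \eqref{fill}.
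\end{proof}

\paragraph{Isotropy groups}
We can now pass from the symmetries of a mean to those of simpler ones. Call $T$ \emph{good} if $\Gamma(T)$ is admissible.

\begin{lemma}\label{descent}
Let $T=Q\circ\uR\in\cC_k$, where $Q$ and the $R_l$ belong to $\cC$ and all the arguments of $Q$ are essential. Suppose that $T$ absorbs $Y(\sigma\uR)$ for every $\sigma\in\Gamma(T)$. If all the $R_l$ are good, then $T$ is good.
\end{lemma}

\begin{proof}
The union $Y$ of the sets $Y(\sigma\uR)$ is absorbed, so $\rk Y\leq k-1$ by Theorem~\ref{absorb}. Its hull $\fh$ is stable under $\Gamma(T)$, since ring automorphisms preserve inner rank. By Theorem~\ref{hull}, $\Gamma(T)$ acts on the space $\fh/\overline{[\fh,\fh]}$ of dimension at most $k-1$.

This representation is defined over $\F$. Indeed, the coefficients of the elements of $Y$ lie in $\F$, so $\fh$ is stable under $\operatorname{Aut}(\C/\F)$. The images of $\fh$ and $[\fh,\fh]$ in $\cR/\fm^c$ therefore have reduced echelon bases over $\F$. For large $c$ their quotient is $\fh/\overline{[\fh,\fh]}$.

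Let $\Gamma_0$ be the kernel, so that $\Gamma(T)/\Gamma_0$ embeds in $\GL_{k-1}(\F)$. Lift a basis of $\fh/\overline{[\fh,\fh]}$ to $\fh$ and average it over $\Gamma_0$. This gives topological generators of $\fh$ fixed by $\Gamma_0$. So $\Gamma_0$ fixes every element of $\gen\fh\supseteq\cA(\uR)$. By Lemma~\ref{kraus}, it fixes $T^{-1}R_l$. It also fixes $T$, and hence it fixes each $R_l$.

Restriction to the essential arguments of $R_l$ now defines a homomorphism $\Gamma_0\to\Gamma(R_l)$. Each essential argument of $T$ is essential for some $R_l$. Hence $\Gamma_0$ embeds in $\prod_l\Gamma(R_l)$. It is therefore admissible, and so is $\Gamma(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Call a tuple $\uR$ of any length \emph{$k$-generated} if $R_l=B_l\circ\underline X$, where $\underline X$ is a single tuple of at most $k$ members of $\cC_k$ and the $B_l$ belong to $\cC$. The entries of such a tuple lie in $\cC_k$. Applying members of $\cC$ to it yields another $k$-generated tuple.

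We claim that every $Q\in\cC$ has the following property: if $\uR$ is $k$-generated and has good entries, then $Q\circ\uR$ is good. Projections have this property, and it passes to compositions.

Let $T=\Lambda\circ\uR$. For $\sigma\in\Gamma(T)$ we also have $T=\Lambda\circ\sigma\uR$, so $T$ absorbs $Y(\sigma\uR)$ by Lemma~\ref{full}. Lemma~\ref{descent} shows that $T$ is good.

Let $T=S^\infty\circ\uR$, where the entries of $S$ have the property. We may assume that $S$ is normalized. All the tuples $S^j\circ\uR$ have good entries. Apply Theorem~\ref{tail} to $T=S^\infty\circ\sigma\uR$ for each $\sigma\in\Gamma(T)$. For large $j$, the expression $T=S^\infty\circ(S^j\circ\uR)$ then satisfies the hypotheses of Lemma~\ref{descent}, so $T$ is good. This proves the claim.

Projections are good, and every tuple of at most $k$ members of $\cC_k$ is $k$-generated. By the claim and induction on the composition, all members of $\cC_k$ are good.
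\end{proof}

\section{Computational issues}\label{s:cost}

\paragraph{The number of arguments}
We recall that for $n\geq6$ the least degree of a nontrivial complex representation of $\Alt n$ is $n-1$. The nontrivial irreducible representations of $\Alt5$ have degrees $3,3,4,5$, and the two characters of degree $3$ take the values $(1\pm\sqrt5)/2$. An admissible simple group embeds in $\GL_{k-1}(\F)$. Consequently,
\begin{equation}\label{alt}
 \text{if $\Alt n$ is admissible, and either $n\geq6$, or $n=5$ and $\sqrt5\notin\F$, then $k\geq n$.}
\end{equation}

\begin{corollary}\label{arity}
Let $\kappa(n)$ be the least $k$ such that $\cC_k$ contains a symmetric function of $n$ matrices. Then $\kappa(3)=\kappa(4)=3$, and $\kappa(n)=n$ for $n\geq6$. If $\sqrt5\notin\F$, and in particular for rational weights, $\kappa(5)=5$.
\end{corollary}

\begin{proof}
The upper bounds are attained by the Karcher mean with equal weights and by \eqref{four}, both of which have all ten properties of \cite{alm}. A symmetric $T$ has $\Gamma(T)=\Sym n$. For $k=2$ the admissible groups are $2$-groups, since $\F$ is real. Hence $\kappa(n)\geq3$ for $n\geq3$. The remaining lower bounds follow from Theorem~\ref{main} and \eqref{alt}.
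\end{proof}

Our means respect direct sums. So each formula excluded by Corollary~\ref{arity} fails to be symmetric in all sufficiently large sizes. Even a cyclic symmetry, such as that of P\'alfia's iteration $A_i\mapsto A_i\sh A_{i+1}$, can be an obstruction.

\begin{corollary}
Let $\F=\mathbb Q$ and let $p$ be a prime. If $T\in\cC_k$ is a function of $p$ matrices invariant under a $p$-cycle, then $k\geq p$.
\end{corollary}

\begin{proof}
All the arguments are essential, so $\GL_{k-1}(\mathbb Q)$ contains an element of order $p$. Its minimal polynomial is divisible by the cyclotomic polynomial of degree $p-1$.
\end{proof}

\paragraph{The factorial cost}
Poloni \cite[Section 4]{poloni} also considers iterations in which a permutation of the input merely permutes the current matrices. We allow any number of current matrices, and the rule may change at each step. A \emph{symmetric scheme} of width $q$ in $\cC_k$ is a sequence of nonempty sets $\Sigma_j\subset\cC_k$ of at most $q$ functions of $n$ matrices, with two properties. Each $\Sigma_j$ is stable under $\Sym n$, and all the sequences $T_j\in\Sigma_j$ converge pointwise to the same limit.

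\begin{theorem}
A symmetric scheme of width $q$ in $\cC_k$ satisfies $q\geq n!/c_k^{\,n-1}$, where $c_k$ depends only on $k$ and one can take $c_2=2$. If $q\leq n$, then $k\geq n-1$, provided that $n\geq7$, or $n=6$ and $\sqrt5\notin\F$.
\end{theorem}

\begin{proof}
The limit is symmetric, so all its weights equal $1/n$. For large $j$, all the arguments of $T_j$ are therefore essential, and $\Gamma(T_j)$ is the stabilizer of $T_j$ in $\Sym n$. It is an admissible subgroup of index at most $q$.

For $k=2$ it is a $2$-group, so its order is at most $2^{n-1}$. In general, Jordan's theorem gives every finite subgroup of $\GL_{k-1}(\C)$ an abelian normal subgroup of index bounded in terms of $k$. So there is a $d$, depending only on $k$, such that no admissible group has a section isomorphic to $\Alt d$. A subgroup of $\Sym n$ with no such section has order at most $c^{n-1}$, where $c$ depends only on $d$ \cite{bcp,maroti}.

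Finally, for $n\geq5$ every subgroup of $\Sym n$ of index at most $n$ contains a copy of $\Alt{n-1}$ \cite[Section 5.2]{dm}. The last assertion follows from \eqref{alt}.
\end{proof}

\section{Conclusions}

\paragraph{Research lines}
For constructible means with rational weights, no identity valid in all sizes can extend Poloni's shortcut \eqref{four} beyond four matrices. The following questions are not answered here.
\begin{itemize}
 \item If $\sqrt5\in\F$, our argument gives only $\kappa(5)\in\{4,5\}$, because of the icosahedral representations of $\Alt5$.
 \item The size from which a formula is shown to lose its symmetry depends on the formula. We do not know whether Theorem~\ref{main} holds in a fixed size, such as $m=2$.
 \item We have not treated building blocks outside $\cC$, such as arithmetic means or arbitrary quasi-means. Nor do we bound the cost of iterations that become symmetric only in the limit, such as those of \cite{holbrook,lp}.
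\end{itemize}

\end{document}
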